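\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calN}{{\cal N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PFA}{P_{\rm FA}}
\newcommand{\PMD}{P_{\rm MD}}
\newcommand{\Din}{D_{\rm in}}
\newcommand{\Dout}{D_{\rm out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Near--Optimal Detection at Every SNR in Optical Receivers with Non--Negative Pulses and No Dark Current}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical receiver, such as that of a LIDAR system, must decide whether its thermal noise hides a train of randomly timed, randomly amplified and overlapping pulses. The likelihood ratio test (LRT) for this problem has no known tractable form. Assuming a non--negative pulse, no dark current and finite second moments, we show that one convex program comes close to it. The proposed detector measures the distance from the received waveform to the set on which the likelihood ratio of a \emph{single} photo--electron is at most one. Every pair of false--alarm (FA) and missed--detection (MD) exponents, with the MD exponent not exceeding the FA exponent, that any detector achieves at thermal noise level $4N_0$, is achieved by this detector at level $N_0$. This margin of 6 dB is uniform in the pulse shape, the gain distribution, the optical waveform, the photon statistics and the signal--to--noise ratio (SNR). No finite margin suffices for correlators, or for the approximate LRT that neglects overlaps. For Poisson arrivals, we also determine the exponent of the minimum total error probability, up to any fixed margin above 3 dB and a factor depending only on that margin. It is given by the formula of the optimal correlator, with the normalized pulse correlation $R$ replaced by $e^R-1$.
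\end{abstract}

\section{Introduction and Background}

A light detection and ranging (LIDAR) unit, like the receiving end of an optical link, has to tell a faint optical signal from no signal at all. The light releases photo--electrons in a photo--diode at random times. In an avalanche photo--diode (APD), each of them is multiplied by a random gain \cite{Personick}. The amplifier then spreads each one into a pulse and adds thermal noise. The resulting waveform is
\begin{equation}\label{model}
y(t)=\sum_{k=1}^K g_kh(t-t_k)+n(t),\qquad 0\le t<T,
\end{equation}
where $K$, $\{t_k\}$ and $\{g_k\}$ are random, and $n(t)$ is white Gaussian noise of spectral density $N_0/2$. The basic problem is to test (\ref{model}) against $y(t)=n(t)$. Its likelihood ratio is
\begin{equation}\label{lr}
\bE\exp\bigg\{\frac{2}{N_0}\sum_kg_k\int_0^T y(t)h(t-t_k)\dd t-\frac1{N_0}\sum_{k,l}g_kg_l\int_0^T h(t-t_k)h(t-t_l)\dd t\bigg\},
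\end{equation}
the expectation being over $K$, $\{t_k\}$ and $\{g_k\}$. The terms with $k\ne l$ couple the photo--electrons to each other. They obstruct both the implementation of the LRT and the evaluation of its performance.

Kailath's estimator--correlator formula \cite{Kailath} expresses (\ref{lr}) through a causal estimator of the pulse train, which is itself unavailable. Foschini, Gitlin and Salz \cite{FGS} derived asymptotic forms of the optimal detector at very low and very high SNR, leaving the range in between open. Kadota \cite{Kadota} and Hero \cite{Hero} obtained practical procedures by discarding the terms with $k\neq l$. Designs based on second moments lead to the optical matched filter \cite{GP}. More recently, Merhav \cite{Merhav} restricted attention to correlators and, for impulse--like pulses, found the one with the best trade--off between the FA and MD exponents.

These works leave two questions. Is there a simple receiver that is provably close to the LRT throughout the range of parameters? And how well does the LRT perform? We know of no earlier answer to either that is uniform in the SNR and in the amount of pulse overlap. We give such answers when there is no dark current, the pulse is non--negative, and second moments are finite.

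Our detector evaluates the likelihood ratio $S$ of a single, attenuated photo--electron. It then asks how much energy a perturbation of the received waveform needs in order to bring $S$ down to one. In essence, this is the waveform design problem of \cite{Merhav}, solved anew for each observation with a data--dependent intensity. Suppose that some detector achieves FA and MD exponents $E_0$ and $E_1$. Theorem \ref{main} shows that ours achieves the same exponents once the thermal noise is lowered by
\[
20\log_{10}\frac{3+E_1/E_0}{2}\quad\mbox{dB}.
\]
For $E_1\le E_0$, which covers the usual radar regime and the minimum total error criterion, this margin lies between 3.52 dB and 6.03 dB. In that range, any smaller positive margin still secures a fixed fraction of both exponents. The detector does not use the distribution of $K$, so it need not know the reflectivity of the target or its fading law. By contrast, neither correlators nor the test that discards overlaps can match the LRT with any finite margin (Example 1).

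Theorem \ref{formula} addresses the second question for Poisson arrivals. It bounds the logarithm of the minimum error probability on both sides by one convex program over intensities. The two sides differ by a margin slightly above 3 dB and by a constant factor, and the 3 dB cannot be reduced (Example 2). We do not claim that the 6 dB of Theorem \ref{main} is sharp. Dark current and pulses with negative correlations are not treated.

Several ingredients come from elsewhere. The statistic $S$ is the one obtained by discarding overlaps \cite{Kadota,Hero}. Enlarging a set of probability $1/2$ is the blowing--up method of information theory \cite{Marton}. The first part of Lemma \ref{roc} is a known consequence of Ehrhard's inequality, used in \cite{Kwapien,PV}; see \cite{Chen} for a related convexity property and \cite{NW} for recent work on error trade--offs in Gaussian models. The kernels $e^R$ and $e^{R/2}$ are familiar from multiplicative chaos \cite{Kahane}, \cite[Section 1.5]{Shamov}, and Example 2 rests on a classical threshold of sparse detection \cite{Ingster}. A comparison between affinities and second moments of Gaussian mixtures appears in \cite{Blocks}. In our Poisson model the second moment of (\ref{lr}) is infinite, and Theorem \ref{formula} involves only pairs of photo--electrons.

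Section 2 sets up the model and lists the tools. Section 3 presents the detector and compares it with the optimal one. Section 4 evaluates the optimal error exponent.

\section{The Signal Model}

Given $K$, the marks $x_k=(t_k,g_k)$ are independent with a common law $\pi$. Under $\pi$, the time has density $\lambda(t)/\Lambda$, where $\lambda$ is the optical intensity and $\Lambda=\int_0^T\lambda(t)\dd t$, and the gain is positive with an arbitrary distribution. We write $\eta=\{x_1,\ldots,x_K\}$ for the configuration and $\mu$ for its law. In Section 3, the law of $K$ is arbitrary. In Section 4 it is Poisson with mean $\Lambda$, so that $\mu=\Pi_\nu$, the law of a Poisson process with intensity measure $\nu=\Lambda\pi$.

Multiply (\ref{model}) by $\sqrt{2/N_0}$ and expand it in an orthonormal basis of $L^2[0,T]$. The noise becomes a sequence $Z$ of independent standard normal variables, whose law is denoted by $P_0$. A photo--electron with mark $x=(t,g)$ becomes the coefficient vector $h_x\in\ell^2$ of $\sqrt{2/N_0}\,gh(\cdot-t)$. The hypotheses are
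\[
\calH_0:\ Y=Z,\qquad\quad \calH_1:\ Y=X+Z,\qquad X=X(\eta)=\sum_{x\in\eta}h_x,
\]
with $\eta$ independent of $Z$. Thus, there is no dark current. Raising the noise level to $N_0/a^2$ amounts to replacing $X$ by $aX$. We assume throughout that
\begin{equation}\label{assume}
R(x,x'):=\ip{h_x}{h_{x'}}\ge0\ \mbox{ for all }x,x',\qquad \bE K^2<\infty,\qquad \int\|h_x\|^2\dd\pi<\infty.
\end{equation}
The first condition holds whenever $h\ge0$.

\medskip\noindent{\it Remark.} Only the vectors $h_x$ enter the proofs, so sampled receivers and random pulse shapes are covered whenever (\ref{assume}) holds. So is a non--negative pulse observed on the whole line in noise of spectrum $N(f)=c_1+c_2|f|+c_3f^2$, with $c_1>0$ and $c_2,c_3\ge0$. Indeed, $1/N(f)=\int_0^\infty e^{-sN(f)}\dd s$ is the Fourier transform of a positive measure, so whitening preserves $R\ge0$.
\medskip

For $v\in\ell^2$, let $\ell_v(y)=\exp\{\ip vy-\|v\|^2/2\}$, where $\ip vy=\sum_iv_iy_i$. Observations are taken from the linear space of sequences $y$ for which $\ip{h_x}y$ converges for $\pi$--almost every $x$. This space contains $\ell^2$ and has $P_0$--probability one. All distances are in the $\ell^2$ norm.

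For a random signal $V\in\ell^2$, independent of $Z$, let $P_V$ be the law of $V+Z$. Its density with respect to $P_0$ is $L_V(y)=\bE\,\ell_V(y)$, and by Bayes' rule,
\begin{equation}\label{shift}
L_V(y+v)=L_V(y)\,\bE\{e^{\ip vV}\,|\,V+Z=y\},\qquad v\in\ell^2.
\end{equation}
We write $\hat V(y)=\bE\{V|V+Z=y\}$. Let $\Phi$ be the standard normal distribution function, $Q=1-\Phi$, and $D(\cdot\|\cdot)$ the relative entropy. We use four classical inequalities.
\begin{itemize}
\item[(F1)] Isoperimetry \cite{Borell}: if $P_0(B)\ge1/2$, then $\Pr\{{\rm dist}(Z,B)>r\}\le Q(r)$ for $r\ge0$.
\item[(F2)] Transportation \cite{Talagrand}: $\bE\,{\rm dist}^2(Z,B)\le2\ln[1/P_0(B)]$.
\item[(F3)] Ehrhard's inequality \cite{Ehrhard}: for non--empty convex sets $B,B'$ in finite dimension and $0<s<1$,
\[
\Phi^{-1}(P_0(sB+(1-s)B'))\ge s\Phi^{-1}(P_0(B))+(1-s)\Phi^{-1}(P_0(B')).
\]
\item[(F4)] The logarithmic Sobolev inequality \cite{Gross}: $D(P_V\|P_0)\le\frac12\bE\|\hat V(V+Z)\|^2$. In finite dimension $\hat V=\nabla\ln L_V$, and the general case follows by projecting onto the first $j$ coordinates and letting $j\to\infty$.
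\end{itemize}
We also need the elementary bounds
\begin{equation}\label{qb}
e^{-(u+2)^2/2}\le Q(u)\le\tfrac12e^{-u^2/2},\qquad Q(u)Q(u')\ge\tfrac12Q(u+u'),\qquad u,u'\ge0,
\end{equation}
the last of which follows from the log--concavity of $Q$. Finally, if a test between $P_0$ and $P_V$ has FA and MD probabilities at most $\alpha_0$ and $\alpha_1$, then by data processing,
\begin{equation}\label{dp}
D(P_V\|P_0)\ge(1-\alpha_1)\ln(1/\alpha_0)-\ln2.
\end{equation}

\section{Signal Detection}

\subsection{The Detector and Its False--Alarm Probability}

Fix $0<a<1$ and $r\ge0$, and define
\[
S(y)=\int\ell_{ah_x}(y)\,\pi(\dd x),\qquad A=\{y:\ S(y)\le1\},\qquad\Delta(y)={\rm dist}(y,A).
\]
The proposed detector decides $\calH_1$ if $\Delta(Y)>r$. Equivalently, it decides $\calH_1$ if
\begin{equation}\label{det}
\min_{\|w\|\le r}\ \int\ell_{ah_x}(Y)\,e^{-a\ip{h_x}w}\,\pi(\dd x)>1.
\end{equation}
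This is a convex program. Its gradient requires a matched filter, a memoryless nonlinearity weighted by $\lambda(t)$, and one more pass through the pulse filter. For a deterministic gain, the optimal correlator of \cite{Merhav} minimizes $\int\lambda(t)e^{-{\rm const}\cdot w(t)}\dd t$ under an energy constraint. Problem (\ref{det}) has the same form, with $\lambda$ reweighted by the data. Here, it is the value of the minimum that serves as the statistic.

The following lemma holds for any random signal in Gaussian noise. Tests may be randomized.

\begin{lemma}\label{roc}
Let $V$ be a random vector in $\ell^2$.
\begin{itemize}
\item[(i)] $P_0\{L_V\le1\}\ge1/2$.
\item[(ii)] If some test between $P_0$ and $P_V$ has $\PFA\le Q(u)$ and $\PMD\le Q(u')$, then for every $s\le u'$, some test has $\PFA\le Q(u+u'-s)$ and $\PMD\le Q(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi(z)=\inf\{t:P_0(\ln L_V\le t)\ge\Phi(z)\}$. Then $\ln L_V(Z)$ has the law of $\varphi(\zeta)$, with $\zeta$ standard normal. In finite dimension $\ln L_V$ is convex, and (F3), applied to its sublevel sets, shows that $\varphi$ is convex. In general, the likelihood ratios of the first $j$ coordinates converge almost surely to $L_V$. Their quantile functions then converge at continuity points, so $\varphi$ is again convex. Jensen's inequality gives $e^{\varphi(0)}\le\bE e^{\varphi(\zeta)}=1$, which proves (i).

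By the Neyman--Pearson lemma, the smallest MD probability at FA probability $Q(z)$ is $M(z)=\int_{-\infty}^ze^\varphi\dd\Phi$. Define $d$ by $M(u)=Q(d-u)$, so that $d\ge u+u'$, and let $\varphi_0(z)=dz-d^2/2$. The function $e^\varphi-e^{\varphi_0}$ has zero $\Phi$--integral over each of $(-\infty,u)$ and $(u,\infty)$. Hence $\varphi-\varphi_0$ has zeros $z_1<u<z_2$. Being convex, it is non--positive on $[u,z_2]$ and non--negative beyond $z_2$. Therefore $\int_u^z(e^\varphi-e^{\varphi_0})\dd\Phi\le0$ for all $z\ge u$, that is, $M(z)\le Q(d-z)$. Take $z=u+u'-s$.
\end{proof}

Since $S$ is a likelihood ratio, part (i) gives $P_0(A)\ge1/2$. By (F1), the detector (\ref{det}) satisfies
\begin{equation}\label{fa}
\PFA\le Q(r)\le e^{-r^2/2}.
\end{equation}
For the MD probability, define $t(\eta)\ge0$ by $\Pr\{\Delta(X(\eta)+Z)\le r\,|\,\eta\}=e^{-t(\eta)^2/2}$. It is finite, because shifts by $\ell^2$ vectors preserve null sets. Since $\Delta$ is 1--Lipschitz, (F2) yields
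\begin{equation}\label{rms}
\PMD=\bE e^{-t(\eta)^2/2},\qquad\bE\{\Delta^2(X(\eta)+Z)\,|\,\eta\}\le(r+t(\eta))^2.
\end{equation}

\subsection{Comparison with the Optimal Detector}

\begin{theorem}\label{main}
Assume no dark current and (\ref{assume}). Let $E_0\ge2$, $E_1>0$, $\rho\ge E_1/E_0$ and $0<\gamma\le1$. Use the detector (\ref{det}), at noise level $N_0$, with
\[
\frac1a=1+\frac{\gamma(1+\rho)}2,\qquad r=\gamma\sqrt{2E_0}.
\]
Then $\PFA\le e^{-\gamma^2E_0}$, and the following hold.
\begin{itemize}
\item[(a)] If any detector has FA probability at most $e^{-E_0}$ and MD probability at most $e^{-E_1}$ at noise level $N_0/a^2$, then
\[
\PMD\le(1+E_1)\exp\Big\{-\gamma^2E_1+c\sqrt{2E_1}+\frac{c^2}2\Big\},\qquad c=5+2\sqrt{\ln\big(\sqrt{2E_0}+\sqrt{2E_1}\big)}.
\]
\item[(b)] If these two error levels are guaranteed for the LRT by the Chernoff bound, that is, if $\bE\{L_{aX}(Z)^s\}\le e^{-(1-s)E_0-sE_1}$ for some $0<s<1$, then $\PMD\le e^{-\gamma^2E_1}$.
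\end{itemize}
\end{theorem}

When $E_0$ and $E_1$ are proportional to $T$, the correction in (a) is $O(\sqrt{T\ln T})$, however the rest of the model varies with $T$. The choice $\gamma=1$ thus preserves both exponents. In particular, $a=1/2$ serves all pairs with $E_1\le E_0$, at a factor of 4 in the noise level. For such pairs, a factor of $(1+\gamma)^2$ preserves a fraction $\gamma^2$ of both exponents. Part (b) has no correction term at all.

The proof shows that any family of configurations on which $\Delta$ is small is either improbable, or hard for every detector to notice in the noisier system. The next lemma makes this precise.

\begin{lemma}\label{key}
Let $\eta$ have a law $\mu'$ with a bounded density $p$ with respect to $\mu$. Put $\epsilon=1/a-1$, $V=aX(\eta)$, and
\[
\Din=D(\mu'\|\mu),\quad\Dout=D(P_V\|P_0),\quad J=\bE\|\hat V(V+Z)\|^2,\quad\kappa^2=\bE\Delta^2(X(\eta)+Z).
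\]
Then
\begin{equation}\label{keyineq}
\Dout+\epsilon J\le\Din+\kappa\sqrt J.
\end{equation}
\end{lemma}

\begin{proof}
Let $L(y)=\int\ell_{aX(\eta)}(y)\mu(\dd\eta)$ be the likelihood ratio of the noisier system under the original law $\mu$. Since $R\ge0$,
\[
\ell_{aX(\eta)}(y)=\exp\Big\{-a^2\sum_{k<l}R(x_k,x_l)\Big\}\prod_k\ell_{ah_{x_k}}(y)\le\prod_k\ell_{ah_{x_k}}(y).
\]
Hence $L(y)\le\sum_j\mu\{K=j\}S(y)^j$, and so $L\le1$ on $A$.

Let $W=V+Z$. Restrict the integral defining $L$ to $\{p>0\}$, change the measure to $\mu'$, and apply Jensen's inequality to the posterior given $W$. Almost surely, for all $v\in\ell^2$ simultaneously,
\begin{align*}
\ln L(W+v)&\ge\ln L_V(W)+\ln\bE\{e^{\ip vV}/p(\eta)\,|\,W\}\\
&\ge\ln L_V(W)+\ip{\hat V(W)}v-\bE\{\ln p(\eta)\,|\,W\}.
\end{align*}
The actual observation is $Y=X(\eta)+Z=W+\epsilon V$. For any $w$ with $Y-w\in A$, substitute $v=\epsilon V-w$ in the final bound. The left--hand side is then non--positive. Using $\ip{\hat V}w\le\|\hat V\|\|w\|$ and taking the infimum over $w$, we get
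\[
\ln L_V(W)+\epsilon\ip{\hat V(W)}V\le\bE\{\ln p(\eta)|W\}+\|\hat V(W)\|\,\Delta(Y).
\]
Now take expectations, noting that $\bE\|V\|^2<\infty$ by (\ref{assume}). We have $\bE\ip{\hat V(W)}V=J$, and the Cauchy--Schwarz inequality bounds the last term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The FA bound is (\ref{fa}). In (\ref{keyineq}), we have $\epsilon=\gamma(1+\rho)/2$ and $\kappa\sqrt J\le\kappa^2/(2\gamma)+\gamma J/2$. Also, $J\ge2\Dout$ by (F4). Thus,
\[
(1+\gamma\rho)\Dout\le\Din+\frac{\kappa^2}{2\gamma}.
\]
Consequently, for any $\mu'$ as in Lemma \ref{key} and any $t\ge0$,
\begin{equation}\label{imp}
\kappa\le r+t\quad\mbox{and}\quad\Dout\ge\tfrac12\big(\sqrt{2E_0}+t/\gamma\big)^2\qquad\Longrightarrow\qquad\Din\ge\gamma^2E_1.
\end{equation}
Indeed, the hypotheses give $\kappa^2/(2\gamma)\le\gamma\Dout\le\Dout$ and $\Dout\ge E_0$, so that $\Din\ge\gamma\rho E_0\ge\gamma^2E_1$.

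\medskip\noindent{\it Part (a).} For $t\ge0$, let $B_t=\{\eta:t(\eta)\le t\}$. We claim that
\begin{equation}\label{slice}
\mu(B_t)\le\exp\{-\gamma^2E_1+(t+c)^2/2\}.
\end{equation}
Suppose not, and let $\mu'=\mu(\cdot|B_t)$. Then $\Din=-\ln\mu(B_t)<\gamma^2E_1-(t+c)^2/2$, and $\kappa\le r+t$ by (\ref{rms}). Since $\Din\le\Din/\gamma^2$,
\[
b:=\sqrt{2(E_1-\Din)}>t/\gamma+c.
\]
Under $\mu'$, the competing detector has MD probability at most $e^{-E_1}/\mu(B_t)=e^{-b^2/2}$. By (\ref{qb}), its two error probabilities are at most $Q(\sqrt{2E_0}-2)$ and $Q(b-2)$. Apply Lemma \ref{roc}(ii) with $s=c-5$. This gives a test with error probabilities at most $Q(u)$ and $Q(s)$, where
\[
u=\sqrt{2E_0}+b-4-s>\sqrt{2E_0}+t/\gamma+1.
\]
Since $u\le\sqrt{2E_0}+\sqrt{2E_1}$, the choice of $s$ ensures $Q(s)\le1/(2u^2)$. Therefore, by (\ref{dp}),
\[
\Dout\ge\frac{u^2}2-\frac14-\ln2\ge\tfrac12\big(\sqrt{2E_0}+t/\gamma\big)^2.
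\]
Now (\ref{imp}) gives $\Din\ge\gamma^2E_1$, a contradiction. This proves (\ref{slice}).

Finally, $\PMD=\int_0^\infty\mu(B_t)\,te^{-t^2/2}\dd t$. Use (\ref{slice}) for $t\le\sqrt{2E_1}$ and $\mu(B_t)\le1$ beyond. This gives
\[
\PMD\le E_1\exp\{-\gamma^2E_1+c\sqrt{2E_1}+c^2/2\}+e^{-E_1},
\]
which implies (a).

\medskip\noindent{\it Part (b).} Let $\mu'$ be the law of $\eta$ given a missed detection, with density $p(\eta)=e^{-t(\eta)^2/2}/\PMD$. Let $t^2=\int t(\eta)^2\dd\mu'$. By the definition of $\Din$, by (\ref{rms}) and by Minkowski's inequality,
\begin{equation}\label{tilt}
\ln(1/\PMD)=\Din+t^2/2,\qquad\kappa\le r+t.
\end{equation}
Suppose that $\Din+t^2/2<\gamma^2E_1$. We can then choose $b$ with $t/\gamma<b<\sqrt{2(E_1-\Din)}$.

Consider $n$ independent repetitions of the noisier system. By the Chernoff bound, the LRT with threshold $e^{n(E_0-E_1)}$ has error probabilities at most $e^{-nE_0}$ and $e^{-nE_1}$. If the configurations are drawn from $\mu'$ instead, the event
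\[
\prod_{i=1}^np(\eta_i)\le\tfrac12e^{n(E_1-b^2/2)}
\]
has probability tending to one, by the law of large numbers. Conditioned on this event, the same test has MD probability at most $e^{-nb^2/2}$ for large $n$.

Apply (\ref{qb}) and Lemma \ref{roc}(ii) to this conditioned signal, with $s=n^{1/4}$. We obtain a test with FA probability at most $Q(\sqrt n(\sqrt{2E_0}+b)-4-n^{1/4})$. Its MD probability tends to zero, with or without the conditioning. Applying (\ref{dp}) to the unconditioned product law and dividing by $n$ gives $\Dout\ge\frac12(\sqrt{2E_0}+b)^2$. Again, (\ref{imp}) yields a contradiction.
\end{proof}

\noindent{\it Remark.} If the delay of the echo is unknown, one may run (\ref{det}) for each candidate delay and decide $\calH_1$ when any of the tests does. This multiplies the FA bound by the number of candidates and does not increase $\PMD$. For sub--exponentially many candidates, the exponents of Theorem \ref{main} are unchanged, even against a competitor who knows the delay.

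\section{The Optimal Error Exponent}

From here on, $\mu=\Pi_\nu$. Let $\psi(q)=q\ln q-q+1$, and for a finite measure $m\ll\nu$, let $D(m\|\nu)=\int\psi(\dd m/\dd\nu)\dd\nu$. This is also $D(\Pi_m\|\Pi_\nu)$. Define
\begin{equation}\label{calE}
\calE(\beta)=\inf_m\bigg\{D(m\|\nu)+\frac12\iint\big(e^{\beta R(x,x')}-1\big)m(\dd x)m(\dd x')\bigg\}.
\end{equation}
The kernel is positive semidefinite, so the program is convex. Note that $\calE(\beta)$ is $\calE(1)$ evaluated at noise level $N_0/\beta$.

\begin{theorem}\label{formula}
Assume Poisson arrivals, no dark current and (\ref{assume}).
\begin{itemize}
\item[(a)] Every detector has $\PFA+\PMD\ge\frac12e^{-\calE(1)}$.
\item[(b)] For every $0<\beta<1/2$, the detector (\ref{det}), with suitable $a$ and $r$, has
\[
\max\{\PFA,\PMD\}\le\exp\{-c_0(1-2\beta)^3\calE(\beta)\},
\]
where $c_0>0$ is an absolute constant.
\end{itemize}
\end{theorem}

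The proof gives $c_0=10^{-9}$, so the theorem identifies the order of the exponent rather than its numerical value. If the kernel in (\ref{calE}) is replaced by $R$, the dual program is
\[
\sup_w\Big\{\int(1-e^{-\ip w{h_x}})\dd\nu-\tfrac12\|w\|^2\Big\}.
\]
This is the MD exponent of the optimal correlator of \cite{Merhav} at zero threshold, written for a general pulse and not divided by $T$. At the accuracy of Theorem \ref{formula}, the whole benefit of nonlinear processing is thus the passage from $R$ to $e^R-1$.

\subsection{The Converse Part}

For any law $P$ of the observation, the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{lecam}
\PFA+\PMD\ge\tfrac12\big(\bE\sqrt{L_X(Z)}\big)^2\ge\tfrac12\exp\{-D(P\|P_0)-D(P\|P_X)\}.
\end{equation}
By truncation, the infimum in (\ref{calE}) may be restricted to measures $m$ under which $\|h_x\|$ is bounded. Fix such an $m$, and let $P$ be the output law for intensity $m$. Then $D(P\|P_X)\le D(m\|\nu)$. It remains to show that
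\begin{equation}\label{virial}
D(P\|P_0)\le\frac12\int U\dd m,\qquad U(x)=\int(e^{R(x,x')}-1)m(\dd x').
\end{equation}

Let $V_1,\ldots,V_n$ be independent pulse trains of intensity $m/n$, and let $X_j=V_1+\cdots+V_j$. Write $D_j=D(P_{X_j}\|P_0)$, so that $D_n=D(P\|P_0)$. By convexity, $D_1\le\frac12\bE\|V_1\|^2=O(1/n)$. For $j\ge1$,
\[
D_{j+1}-D_j=D(P_{X_{j+1}}\|P_{X_j})+\bE\ln\frac{L_{X_j}(X_j+Z+V_{j+1})}{L_{X_j}(X_j+Z)}.
\]
The first term is at most $D(\frac{j+1}nm\|\frac jnm)\le|m|/(nj)$, where $|m|$ is the total mass. Given $V_{j+1}=v$, equation (\ref{shift}) and Jensen's inequality bound the second term by
\[
\ln\bE e^{\ip v{X_j}}=\frac jn\int(e^{\ip v{h_x}}-1)\dd m.
\]
Its average over $V_{j+1}$ is $\frac jn\int(e^{U/n}-1)\dd m$. Summing over $j$,
\[
D(P\|P_0)\le O\Big(\frac{\ln n}n\Big)+\frac{n-1}2\int(e^{U/n}-1)\dd m.
\]
As $U$ is bounded, letting $n\to\infty$ proves (\ref{virial}), and hence part (a).

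\subsection{The Direct Part}

Let $\epsilon=(1-2\beta)/4$ and $a=1/(1+\epsilon)$. Fix $r\ge0$ and put $E=\ln(1/\PMD)$. We will prove that
\begin{equation}\label{goal}
\calE(\beta)\le4\cdot10^6\,\epsilon^{-3}\,(r^2/2+E).
\end{equation}
Part (b) then follows from (\ref{fa}) upon choosing $r^2/2=\epsilon^3\calE(\beta)/(8\cdot10^6)$. The plan is to extract from the missed detections a set $G$ of marks such that the restriction of $\nu$ to $G$ makes (\ref{calE}) small. Write $v_x=ah_x$ and $\tilde R=a^2R$. We use Mecke's formula \cite{LP}: under $\Pi_m$,
\[
\bE\sum_{x\in\eta}F(x,\eta)=\int\bE F(x,\eta\cup\{x\})m(\dd x),\qquad F\ge0.
\]

\medskip\noindent{\it Step 1: Thinning the missed configurations.}
Since $R\ge0$, we have $S(y+h_x)\ge S(y)$, and hence $\Delta(y+h_x)\ge\Delta(y)$. The law of the configuration given a miss therefore has a density $p_*$, with respect to $\Pi_\nu$, that is positive, bounded, and non--increasing under the addition of points. Let $D_*$ be its relative entropy with respect to $\Pi_\nu$. By (\ref{tilt}), which holds for any $a$ and $r$, the mean of $\Delta^2$ under this law, with independent noise, is at most $2r^2+4(E-D_*)$.

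Split such a configuration into two parts, $\eta$ and $\xi$, by fair coin tosses, and let $m=\nu/2$. The pair has density $p_*(\eta\cup\xi)$ with respect to $\Pi_m\times\Pi_m$. Thus $\eta$ has density $p(\eta)=\int p_*(\eta\cup\xi)\Pi_m(\dd\xi)$, again positive, bounded and non--increasing. Define
\[
q_x=q_x(\eta)=\frac{p(\eta\cup\{x\})}{p(\eta)}\in(0,1],\qquad I=\int\bE\psi(q_x)\,m(\dd x).
\]
By Mecke's formula, $\xi$ has intensity measure $q_xm(\dd x)$ given $\eta$. The variational formula for relative entropy, with test function $\sum_{x\in\xi}\ln q_x$, shows that its conditional relative entropy with respect to $\Pi_m$ is at least $\int\psi(q_x)\dd m$. By the chain rule, $\bE\ln p(\eta)+I\le D_*$.

The detector does not depend on the law of $K$, so Lemma \ref{key} applies to $\eta$ with $\Pi_m$ in the role of $\mu$. From now on, $V=aX(\eta)$, $W=V+Z$ and $J$ refer to this $\eta$. Deleting $\xi$ does not increase $\Delta$, so $\kappa^2\le2r^2+4(E-D_*)$. Inequality (\ref{keyineq}) gives $\epsilon J\le D_*+\kappa\sqrt J$, whence $J\le2D_*/\epsilon+\kappa^2/\epsilon^2$. Therefore,
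\begin{equation}\label{JI}
J+I\le\epsilon^{-2}(2r^2+4E).
\end{equation}

\medskip\noindent{\it Step 2: The set $G$.}
Define
\[
\phi_x=\ln\bE\{e^{\ip{v_x}V}|W\}\ge0,\qquad f(x)=\bE\{1-e^{-\phi_x}\}.
\]
By (\ref{shift}), $\phi_x=\ln L_V(W+v_x)-\ln L_V(W)$. By convexity, this is at most $\ip{v_x}{\hat V(W+v_x)}$. Mecke's formula gives
\[
J=\bE\sum_{x\in\eta}\ip{v_x}{\hat V(W)}=\int\bE\{q_x\ip{v_x}{\hat V(W+v_x)}\}\dd m\ge\int\bE\{q_x\phi_x\}\dd m.
\]
Since $q\phi+\psi(q)\ge1-e^{-\phi}$ for every $q>0$,
\begin{equation}\label{fint}
\int f\dd m\le J+I.
\end{equation}
Let $\delta=1/400$ and $G=\{x:\ f(x)\le\delta,\ \bE(1-q_x)\le\delta\}$. As $\psi(q)\ge(1-q)^2/2$ on $(0,1]$, Markov's inequality gives
\begin{equation}\label{Gc}
m(G^c)\le(J+I)/\delta+2I/\delta^2.
\end{equation}
Moreover, $J\ge\|\bE V\|^2$ and $\bE V=\int v_x\,\bE q_x\,\dd m$. Since $\tilde R\ge0$,
\begin{equation}\label{lin}
\iint_{G\times G}\tilde R\,\dd m\,\dd m\le J/(1-\delta)^2\le2J.
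\end{equation}

\medskip\noindent{\it Step 3: Large overlaps are rare in $G$.}
We claim that for $x\in G$ and $u\ge1$,
\begin{equation}\label{tail}
m\{x'\in G:\ \tilde R(x,x')\ge u\}\le270\,f(x)\,e^{-u/2}.
\end{equation}
Let $\calN$ be any subset of this level set with mass $n=m(\calN)\in(0,1]$. It suffices to prove
\begin{equation}\label{local}
f(x)\ge\tfrac1{270}\min\{1,ne^{u/2}\}.
\end{equation}
Indeed, $f(x)\le\delta<1/270$, so (\ref{local}) excludes $n=1$. Since $m$ has no atoms, the whole level set has mass below one. We may therefore take it as $\calN$, which gives (\ref{tail}).

Let $\Omega$ be the event that $\eta$ has no point in $\calN$. Since $p$ is non--increasing, $\Pr(\Omega)\ge e^{-n}\ge1/e$. Define
\[
O_\eta(y)=\int_\calN q_{x'}(\eta)\,\ell_{v_{x'}}(y)\,m(\dd x'),\qquad
g(x',\eta)=\bE_Z\bigg\{1-\frac{1+O_\eta(Z)}{1+O_\eta(Z+v_{x'})}\bigg\}.
\]
The expression in braces lies in $[0,1]$.

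Consider side information $\Sigma$ that equals $\eta\setminus\calN$ if $\eta$ has at most one point in $\calN$, and equals $\eta$ otherwise. In the first case, the prior odds of a point at $x'\in\calN$, against no point, are $q_{x'}(\Sigma)m(\dd x')$. So on $\Omega$, for every mark $x'$,
\[
\bE\{e^{\ip{v_{x'}}V}|W,\Sigma\}=e^{\ip{v_{x'}}V}\,\frac{1+O_\eta(Z+v_{x'})}{1+O_\eta(Z)}\ge\frac{1+O_\eta(Z+v_{x'})}{1+O_\eta(Z)}.
\]
Off $\Omega$, this conditional expectation is at least one. The function $1-1/z$ is concave, so conditioning on $\Sigma$ can only decrease $f$. Hence
\begin{equation}\label{genie}
f(x')\ge e^{-1}\,\bE\{g(x',\eta)|\Omega\}\qquad\mbox{for every }x'.
\end{equation}

Since $\calN\subseteq G$, the quantity $\frac1n\int_\calN[g(x',\eta)+1-q_{x'}]\dd m$ has conditional mean at most $2e\delta$ given $\Omega$. With conditional probability at least $1/2$, it is at most $4e\delta<1/32$. Fix such an $\eta$, write $O=O_\eta$, and put $n'=\int_\calN q_{x'}\dd m$, so that $n/2\le n'\le1$.

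Draw $x'$ from $q_{x'}m(\dd x')/n'$ on $\calN$, and let $V'=v_{x'}$. Then $O=n'L_{V'}$, and the mean of $g(x',\eta)$ is at most $1/16$. By Markov's inequality, each of the events
\[
\{O(Z)>8\},\qquad\{1+O(Z+V')>2(1+O(Z))\}
\]
has probability at most $1/8$. Thus $P_{V'}\{L_{V'}\le17/n'\}\ge3/4$. It follows that every test between $P_0$ and $P_{V'}$ satisfies
\begin{equation}\label{half}
\PMD\le\tfrac12\quad\Longrightarrow\quad\PFA\ge\frac14\cdot\frac{n'}{17}\ge\frac n{136}.
\end{equation}

By the choice of $\calN$, we have $O(Z+v_x)\ge e^uO(Z)$. Therefore,
\[
g(x,\eta)\ge\bE\frac{(e^u-1)O(Z)}{1+e^uO(Z)}\ge\frac14\bE\min\{1,e^uO(Z)\}=\frac14(\alpha_0+e^un'\alpha_1),
\]
where $\alpha_0$ and $\alpha_1$ are the FA and MD probabilities of the test that decides for $P_{V'}$ when $e^uO\ge1$.

Suppose that both are below $1/2$. Since $P_0$ and $P_{V'}$ are equivalent, we can write $\alpha_i=Q(z_i)$ with $0<z_i<\infty$. Lemma \ref{roc}(ii) with $s=0$, together with (\ref{half}), gives $Q(z_0+z_1)\ge n/136$. By (\ref{qb}), $\alpha_0\alpha_1\ge n/272$, and so
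\[
\alpha_0+e^un'\alpha_1\ge2\sqrt{e^un'\alpha_0\alpha_1}\ge ne^{u/2}/12.
\]
If instead one of them is at least $1/2$, the same sum is at least $\min\{1/2,ne^u/4\}$. In either case, $g(x,\eta)\ge\frac1{48}\min\{1,ne^{u/2}\}$. This holds with conditional probability at least $1/2$ given $\Omega$. Since $96e<270$, inequality (\ref{genie}) at $x'=x$ proves (\ref{local}).

\medskip\noindent{\it Step 4: Conclusion.}
Let $\beta'=\beta/a^2$, so that $\beta R=\beta'\tilde R$ and $2\beta'=(1-4\epsilon)(1+\epsilon)^2\le1-2\epsilon$. For $x\in G$,
\[
\int_G(e^{\beta R(x,\cdot)}-1)\dd m=\int_0^\infty\beta'e^{\beta'u}\,m\{x'\in G:\tilde R(x,x')\ge u\}\,\dd u\le\int_G\tilde R(x,\cdot)\dd m+\frac{135}\epsilon f(x).
\]
Here we used $\beta'e^{\beta'u}\le1$ for $u\le1$, and (\ref{tail}) for $u\ge1$. Insert the restriction of $\nu=2m$ to $G$ into (\ref{calE}). By (\ref{fint})--(\ref{lin}),
\[
\calE(\beta)\le2m(G^c)+2\Big[2J+\frac{135}\epsilon(J+I)\Big]\le\frac{10^6}\epsilon(J+I).
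\]
Together with (\ref{JI}), this proves (\ref{goal}) and completes the proof of Theorem \ref{formula}. \hfill$\Box$

\subsection{Examples}

\noindent{\it Example 1.} Take unit gain, a constant intensity $\lambda$, and time modulo $T$ to avoid edge effects. By convexity and shift invariance, a uniform $m$ is optimal in (\ref{calE}). A one--variable minimization gives
\begin{equation}\label{lambert}
\frac{\calE(\beta)}T=\lambda-\frac{\omega+\omega^2/2}{\tau},\qquad\tau=\int_0^T(e^{\beta R(0,t)}-1)\dd t,\qquad\omega e^\omega=\lambda\tau.
\end{equation}
This behaves like $\lambda^2\tau/2$ for $\lambda\tau\ll1$, and tends to the photon--counting limit $\lambda$ for $\lambda\tau\gg1$. One number thus governs the transition between the two regimes, for every non--negative pulse.

Now let the pulse be rectangular, of width $T_h$ and area $q_{\rm e}$. A correlator observes $\ip wY$ with $\|w\|=1$. The relative entropy between its output laws under $\calH_1$ and $\calH_0$ is at most
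\[
\tfrac12\bE\ip wX^2\le(\lambda^2T+\lambda)q_{\rm e}^2/N_0.
\]
By (\ref{lecam}), its total error exponent per unit time is at most $\lambda^2q_{\rm e}^2/N_0$, whatever $T_h$ is. On the other hand, $\tau\to\infty$ as $T_h\to0$ at any fixed $N_0$, so Theorem \ref{formula} gives an exponent of at least a universal multiple of $\lambda$. Choosing first $N_0$ large and then $T_h$ small, we see that no finite margin lets correlators match the LRT.

The test that discards overlaps compares $S(Y)$, with $a=1$, to a threshold $\theta$. Fix $T_h$ and $N_0$, and let $T\to\infty$. Jensen's inequality over one pulse width shows that $\ln S(Z)$ is at least a fixed non--degenerate Gaussian variable minus $\ln T$. A positive FA exponent therefore requires $\ln\theta$ to be at least of order $\sqrt T$. But under $\calH_1$,
\[
\ln S(Y)\le\ln S(Z)+\max_t\ip{h_t}X=O(\ln T)
\]
in probability, so then $\PMD\to1$. This test has total error exponent zero at every SNR, which is why (\ref{det}) thresholds the distance rather than $S$ itself. \hfill$\Box$

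\medskip\noindent{\it Example 2.} We show that for $\beta>1/2$, no positive constant $c_\beta$ allows the bound $e^{-c_\beta\calE(\beta)}$ in Theorem \ref{formula}(b), for any detector. In Example 1, take $T_h=1$, $\lambda=\Lambda/T$ and $R(0,0)=b\ln T$, where $1/\beta<b<2$. Fix $\Lambda$ and let $T\to\infty$. Then $\lambda\tau\to\infty$, so $\calE(\beta)\to\Lambda$ by (\ref{lambert}).

Choose $b/2<b'<1$. In the single--photon likelihood ratio $\frac1T\int\ell_{h_t}(Z)\dd t$, discard the values of the integrand above $T^{b'}$. The truncated average has mean tending to one and variance at most $2T^{b'-1}$. The ratio therefore tends to one in $L^1$, so one photo--electron changes the law of the observation by $o(1)$ in total variation. Adding photo--electrons one at a time, the distance between $P_X$ and $P_0$ is at most $\Lambda\cdot o(1)$. Hence $\PFA+\PMD\ge1-o(1)$ for all detectors, although $\Lambda$ may be arbitrarily large. \hfill$\Box$

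\end{document}
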